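# Necessary and Sufficient Barrier Conditions for Robustly Safe Observer-Controller Synthesis on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a nonlinear control-affine system with bounded disturbances and noisy partial measurements can be kept in a compact safe set, using inputs from a compact convex set, with a positive margin against model error. Agrawal and Panagou gave sufficient conditions, assuming that a suitable observer and barrier function are available. We construct one explicit sampled-data observer, independent of the safe set, and prove that a barrier condition on its state is both necessary and sufficient when sampling is fast enough. The resulting safety filter is always feasible. Its margin is within any prescribed $\delta>0$ of the best margin of any causal controller.

We also determine the memory that this accuracy costs. In state dimension $n\ge2$, $O(\delta^{-n})$ bits suffice, and for some plants every safe controller needs $\Omega(\delta^{-n})$ bits. For these plants, every safe Lipschitz observer-controller has order $\Omega(\delta^{-n})$. Our observer and barrier function are Lipschitz. The feedback may be discontinuous, which is unavoidable in general.

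## I. Introduction

A safety certificate should either produce a controller or indicate that none exists. Control Barrier Functions (CBFs) [2] provide safe controllers when the state is known. When only noisy outputs are measured, the designer must also choose an observer. If the design then fails, it is unclear whether the fault lies with the observer, the barrier function, or the problem itself.

Agrawal and Panagou [1] proved safety for two classes of observer-controllers. Their Theorem 1 assumes an Input-to-State Stable (ISS) observer and a barrier inequality along the observer dynamics. Their Theorems 2 and 3 assume a Bounded-Error observer and seek one input that is safe for every state in the error set. They obtain it under a sign condition, with unconstrained inputs. Measurement-Robust CBFs [3] also start from a known error bound.

Recent work has relaxed these hypotheses. Tan et al. [4] compute the common input exactly when the constraint coefficients range over a polytope or an ellipsoid, and leave recursive feasibility open. Nanayakkara, Ames and Tabuada [5] obtain recursive feasibility for a single unconstrained input, under a sign condition on an iterated Lie derivative. Van Wijk et al. [6] allow input bounds, given a backup controller. All these conditions are sufficient ones, and all take the estimator as given.

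Exact characterizations are classical if the controller may store an entire set of states, or a function on the state space [7], [8]. Finite games with partial observation are solved by a subset construction [9], which has been used in abstraction-based output feedback [10]. For state feedback, Liu [11], [12] showed that finite abstractions are complete if the plant tolerates small perturbations. We combine these ideas with a grid scheme of the type used for viability kernels [13].

Our main result turns the sufficient condition of [1, Thm. 1] into an equivalence for robust safety on compact sets (Theorems 1 and 2). It assumes no given observer, CBF, backup controller, relative degree or sign condition. The comparison class consists of all causal continuous-time controllers, and the loss of margin is linear in the sampling period. Corollary 1 and Theorem 3 give matching upper and lower bounds on memory for $n\ge2$. To our knowledge, the quantitative converse and the sharp memory bound are new for nonlinear output feedback.

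Unlike [1], we require compact sets and a positive margin. Our filter is generally not a quadratic program, and it is expensive to compute. Section IV shows that no complete method can retain the Lipschitz feedback of [1].

## II. Preliminaries and Background

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $B(x,\rho)$ is a closed ball. A subset of a set $A$ is $\tau$-*dense* if it has a point within $\tau$ of every point of $A$.

### 1) System

The plant is
$$\dot x=f(x)+g(x)u+g_d(x)d,\qquad y=c(x)+c_d(x)v, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathcal U\subset\mathbb R^m$, $y\in\mathbb R^{n_y}$, $\|d\|\le\bar d$ and $\|v\|\le\bar v$. All maps are locally Lipschitz on $\mathbb R^n$. The state starts in $\mathcal X_0$ and must remain in $\mathcal S$. The possible velocities and outputs form the compact convex sets
$$F(x,u)=\{f(x)+g(x)u+g_d(x)d:\|d\|\le\bar d\},\qquad C(x)=\{c(x)+c_d(x)v:\|v\|\le\bar v\}.$$
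Since (1) is affine in the input,
$$F(x,u')=F(x,u)+g(x)(u'-u). \tag{2}$$

**Assumption 1.** The set $\mathcal U\subset B(0,1)$ is nonempty, compact and convex. The sets $\mathcal X_0\subset\mathcal S$ are nonempty compact subsets of $\mathcal X=[-1,1]^n$. For all $x$ and all $u\in\mathcal U$, the sets $F(x,u)$ and $C(x)$ lie in $B(0,1)$, and $\|g(x)\|\le1$. The maps $F(\cdot,u)$ and $C$ are 1-Lipschitz in the Hausdorff distance.

Only compactness and convexity are restrictions here. To obtain the rest, scale $u$ and $x$ so that $\mathcal U\subset B(0,1)$ and $\mathcal S$ lies in the interior of $\mathcal X$. Compose the data with the projection onto $\mathcal X$, which affects no trajectory before it leaves $\mathcal S$. Then scale time and the output. These scalings change the margins defined below by constant factors.

### 2) Safety

**Definition 1.** Let $\varepsilon,T\ge0$. An *$\varepsilon$-trajectory* on $[0,T]$ is a triple $(x,u,y)$, with $x$ absolutely continuous, $u$ measurable and $\mathcal U$-valued, and $y$ piecewise continuous, such that
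$$\operatorname{dist}(x(0),\mathcal X_0)\le\varepsilon,\qquad \operatorname{dist}(\dot x,F(x,u))\le\varepsilon\ \text{ a.e.},\qquad \operatorname{dist}(y(t),C(x(t)))\le\varepsilon\ \ \forall t<T.$$

Every solution of (1) starting in $\mathcal X_0$ is a 0-trajectory.

**Definition 2.** A *causal controller* is a map $\Pi$ from piecewise continuous outputs on $[0,\infty)$ to measurable $\mathcal U$-valued inputs, such that outputs agreeing on $[0,T)$ give inputs agreeing a.e. on $[0,T)$. It is *$\varepsilon$-safe* if every $\varepsilon$-trajectory of the form $(x,\Pi(y),y)$ stays in $\mathcal S$. The *optimal margin* is
$$\varepsilon^*=\sup\{\varepsilon\in[0,1]:\text{some causal controller is }\varepsilon\text{-safe}\},$$
with $\sup\emptyset=0$.

A causal controller may be discontinuous and may store its entire past. We say that it *uses at most $b$ bits* if, for every $T$, the histories $y|_{[0,T)}$ can be divided into at most $2^b$ classes such that the class and $y|_{[T,\infty)}$ determine the input after $T$. A clock is therefore free.

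A *Lipschitz observer-controller of order $N$* has the form
$$\dot{\hat x}=p(\hat x,y)+q(\hat x,y)u,\qquad u=\pi(t,\hat x,y)\in\mathcal U,\qquad \hat x(0)=\hat x_0\in\mathbb R^N. \tag{3}$$
Here $p$ and $q$ are locally Lipschitz. The map $\pi$ is piecewise continuous in $t$ and locally Lipschitz in $(\hat x,y)$, uniformly on bounded time intervals. The interconnections defined in [1] have $N=n$.

### 3) Control Barrier Functions

Suppose $\mathcal S=\{h\ge0\}$, where $h$ has Lipschitz constant $\gamma_h$, and an ISS observer guarantees $\|x-\hat x\|\le E(t)$. Theorem 1 of [1] uses the function $h(\hat x)-\gamma_hE(t)$, which has two properties. Where it is nonnegative, every state compatible with the observer is safe. Also, by hypothesis, for every possible output some input keeps it nonnegative. We retain these two properties and ask when they can be achieved.

**Problem 1.** Find an observer for which such a barrier function exists whenever $\varepsilon^*>0$, and determine how much memory a safe controller requires.

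The condition $\varepsilon^*>0$ is mild when $g_d$ and $c_d$ have full row rank on $\mathcal X$. In that case it holds whenever the problem remains solvable after some increase of $\bar d$ and $\bar v$ and some enlargement of $\mathcal X_0$ to a neighborhood.

## III. Main Results

Assumption 1 is in force in Sections III-A and III-B.

### A. The Observer

The observer tracks, for each grid point, the smallest model error that would explain the data and bring the state to that point.

Fix an integer $r\ge1$, and put $\tau=1/r$ and $t_k=k\tau$. We use two spatial scales.

- The grid is $\mathcal G=(\tau^2/n)\mathbb Z^n\cap\mathcal X$. It is $(\tau^2/2)$-dense in $\mathcal X$.
- The cube $\mathcal X$ is partitioned into $(2nr)^n$ cubic *cells* of side $\tau/n$. Each has diameter at most $\tau$. The cell containing $\xi$ is denoted $Q(\xi)$.

Fix compact $\tau$-dense subsets $\hat{\mathcal U}\subset\mathcal U$ and $\hat{\mathcal Y}\subset B(0,2)\subset\mathbb R^{n_y}$. They may be finite, or they may be the whole sets. At time $t_k$ the observer receives a point $y_k\in\hat{\mathcal Y}$ nearest to $y(t_k)$. An input $u_k\in\hat{\mathcal U}$ is then held on $[t_k,t_{k+1})$. The mismatch of a step from $\xi$ to $\xi'$ is
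$$\ell(\xi,\xi',y,u)=\max\Big\{\operatorname{dist}(y,C(\xi)),\ \operatorname{dist}\Big(\frac{\xi'-\xi}{\tau},F(\xi,u)\Big)\Big\}.$$

**Definition 3.** The *least-error observer* generates functions $V_k:\mathcal G\to[0,1]$. It starts from $V_0(\xi)=\min\{1,\operatorname{dist}(Q(\xi),\mathcal X_0)\}$ and updates by
$$\tilde V_{k+1}(\xi')=\min\Big\{1,\ \min_{\xi\in\mathcal G}\max\{V_k(\xi),\ell(\xi,\xi',y_k,u_k)\}\Big\}, \tag{4}$$
$$V_{k+1}(\xi)=\begin{cases}\min_{\xi'\in Q(\xi)\cap\mathcal G}\tilde V_{k+1}(\xi')&\text{if }t_{k+1}\text{ is an integer},\\ \tilde V_{k+1}(\xi)&\text{otherwise.}\end{cases} \tag{5}$$

Write $z_k=(k\bmod r,V_k)$ and $z_{k+1}=\Phi(z_k,y_k,u_k)$. The state space $\mathcal Z=\{0,\dots,r-1\}\times[0,1]^{\mathcal G}$ is compact. With the maximum norm on $V$, the map $\Phi$ is 1-Lipschitz in each of $V$, $y$ and $u$. It depends on neither $\mathcal S$ nor $\mathcal X_0$.

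*Remark 1.* The grid has on the order of $r^{2n}$ points, but (5) makes $V_k$ constant on cells at integer times. It is enough to store these cell values and the samples received since. The observer thus has a Lipschitz sampled-data realization of order $(2nr)^n+r(m+n_y)$, apart from the clock.

The first lemma gives the Bounded-Error property of [1] for as long as the state remains in $\mathcal X$.

**Lemma 1.** *Let $\varepsilon\le1$, and let the observer be driven by an $\varepsilon$-trajectory on $[0,T]$ with held inputs $u_j$. Suppose $t_k\le T$ and $x(t_j)\in\mathcal X$ for all $j\le k$. Then some $\xi\in\mathcal G$ satisfies $V_k(\xi)\le\varepsilon+3\tau$ and*
$$x(t)\in B(\xi,3\tau)\qquad\forall t\in[t_k,t_{k+1}]\cap[0,T].$$

*Proof.* Let $\xi_j$ be a grid point nearest to $x(t_j)$. Since $\|\dot x\|\le2$,
$$\|x(t)-\xi_j\|\le2(t-t_j)+\tau^2/2\le3\tau\qquad\text{on }[t_j,t_{j+1}]\cap[0,T].$$
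For $j<k$, it follows that $\operatorname{dist}(\dot x(t),F(\xi_j,u_j))\le\varepsilon+2(t-t_j)+\tau^2/2$ a.e. on this interval. The distance to a convex set is a convex function. Averaging over the interval, and then replacing both endpoints by their grid points, gives
$$\operatorname{dist}\Big(\frac{\xi_{j+1}-\xi_j}{\tau},F(\xi_j,u_j)\Big)\le\varepsilon+\tau+\frac{\tau^2}2+\tau\le\varepsilon+3\tau.$$
Because $\|y(t_j)\|\le2$, we also have $\operatorname{dist}(y_j,C(\xi_j))\le\varepsilon+\tau+\tau^2/2$. Hence $\ell(\xi_j,\xi_{j+1},y_j,u_j)\le\varepsilon+3\tau$.

Initially $V_0(\xi_0)\le\varepsilon+\tau^2/2$, and (5) never increases a value. Induction using (4) gives $V_k(\xi_k)\le\varepsilon+3\tau$. ∎

The second lemma is a converse whose error does not grow with time. A *record* is a finite sequence $(y_j,u_j)_{0\le j<k}$ in $\hat{\mathcal Y}\times\hat{\mathcal U}$. An output *extends* the record if it equals $y_j$ on $[t_j,t_{j+1})$ for each $j<k$. A measurable $\mathcal U$-valued input *matches* the record if its mean $\bar u_j$ on each of these intervals satisfies $\|\bar u_j-u_j\|\le\tau$.

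**Lemma 2.** *Let $8\tau\le\varepsilon\le1$, and suppose that a record of length $k$ gives $V_k(\xi)\le\varepsilon-8\tau$. Let $y$ extend the record and let $u$ match it. Then every $x^\dagger\in B(\xi,3\tau)$ is the endpoint $x(t_k)$ of an $\varepsilon$-trajectory $(x,u,y)$ on $[0,t_k]$.*

*Proof.* Put $\lambda=\varepsilon-8\tau<1$. Tracing minimizers in (4) and (5) backwards yields grid points $\xi_0,\dots,\xi_k=\xi$ and $\xi'_1,\dots,\xi'_k$ with
$$V_0(\xi_0)\le\lambda,\qquad \ell(\xi_j,\xi'_{j+1},y_j,u_j)\le\lambda\quad(j<k).$$
The jump $b_j=\xi_j-\xi'_j$ vanishes unless $t_j$ is an integer, and $\|b_j\|\le\tau$. Set $b_j=0$ for $j>k$.

*We begin by interpolating between samples.* For $j\le k$ let $\zeta(t_j)=\xi_j$. For $j<k$, on $[t_j,t_{j+1})$, let
$$\dot\zeta(t)=\frac{\xi'_{j+1}-\xi_j}{\tau}+g(\xi_j)(u(t)-\bar u_j).$$
The second term has mean zero, so $\zeta(t_{j+1}^-)=\xi'_{j+1}$. By (2),
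$$\operatorname{dist}\big(\dot\zeta(t),F(\xi_j,u(t))\big)=\operatorname{dist}\Big(\frac{\xi'_{j+1}-\xi_j}{\tau},F(\xi_j,\bar u_j)\Big)\le\lambda+\tau.$$
In particular, $\|\dot\zeta\|\le2$.

*Next, we spread each jump over the preceding unit of time.* For integers $i\ge0$, define $\sigma(t)=(t-i)b_{(i+1)r}$ on $[i,i+1)$. Then $\|\sigma\|\le\tau$, $\|\dot\sigma\|\le\tau$ a.e., and $\sigma(0)=\sigma(t_k)=0$. The jumps of $\sigma$ cancel those of $\zeta$. Therefore
$$x(t)=\zeta(t)+\sigma(t)+(x^\dagger-\xi)$$
is absolutely continuous on $[0,t_k]$, and $x(t_k)=x^\dagger$.

*It remains to check Definition 1.* On $[t_j,t_{j+1})$ we have $\|x(t)-\xi_j\|\le2\tau+\tau+3\tau=6\tau$. Thus
$$\operatorname{dist}(\dot x,F(x,u))\le(\lambda+\tau)+\tau+6\tau=\varepsilon,\qquad \operatorname{dist}(y,C(x))\le\lambda+6\tau\le\varepsilon.$$
Finally, $\operatorname{dist}(x(0),\mathcal X_0)\le\lambda+\tau+3\tau\le\varepsilon$. ∎

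### B. Sufficiency and Necessity

Define the grid points near the unsafe region, and the least error needed to reach one of them:
$$\mathcal N=\{\xi\in\mathcal G:B(\xi,3\tau)\not\subset\mathcal S\},\qquad H_0(z)=\min_{\xi\in\mathcal N}V(\xi).$$
The set $\mathcal N$ is nonempty, since it contains the corners of $\mathcal X$. Fix a class $\mathcal K$ function $\alpha$ with $\alpha(s)\le s$.

**Definition 4** (after [1]). A continuous function $H:\mathcal Z\to\mathbb R$ is an *observer barrier function of level $\theta$* if $H\le H_0$ and the set
$$K_\theta(z,y)=\{u\in\hat{\mathcal U}:H(\Phi(z,y,u))-H(z)\ge-\alpha(H(z)-\theta)\} \tag{6}$$
is nonempty whenever $H(z)\ge\theta$ and $y\in\hat{\mathcal Y}$.

**Theorem 1.** *Under Assumption 1, let $H$ be an observer barrier function of level $\theta$, with $3\tau<\theta\le H(z_0)$. Consider any causal rule that selects $u_k\in K_\theta(z_k,y_k)$. This set is nonempty at every step, for every output signal. The resulting controller is $\varepsilon$-safe for every $\varepsilon\in[0,\theta-3\tau)$.*

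*Proof.* If $H(z_k)\ge\theta$, the set (6) is nonempty, and $\alpha(s)\le s$ gives $H(z_{k+1})\ge\theta$. This proves feasibility. Since $H\le H_0$, it also shows that
$$V_k(\xi)\ge\theta>\varepsilon+3\tau\qquad\forall k\ge0,\ \forall\xi\in\mathcal N. \tag{7}$$
Note that $\theta\le1$, so $\varepsilon<1$.

Take a closed-loop $\varepsilon$-trajectory on $[0,T]$. If $x(0)\notin\mathcal X$, some point of $\partial\mathcal X$ lies within $\varepsilon$ of $\mathcal X_0$. A grid point nearest to it belongs to $\mathcal N$ and has $V_0\le\varepsilon+\tau$, contradicting (7). So $x(0)\in\mathcal X$.

Suppose $t_k\le T$ and $x(t_j)\in\mathcal X$ for $j\le k$. By (7), the point $\xi$ given by Lemma 1 is not in $\mathcal N$. Hence $x(t)\in B(\xi,3\tau)\subset\mathcal S\subset\mathcal X$ on $[t_k,t_{k+1}]\cap[0,T]$. The claim follows by induction. ∎

*Remark 2.* The input is held between samples, so closed-loop solutions of (1) are unique and exist for all time. Given a desired input $u_k^{des}$, a safety filter is
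$$u_k\in\operatorname*{argmin}_{u\in K_\theta(z_k,y_k)}\|u-u_k^{des}\|^2. \tag{8}$$
The minimum is attained because (6) is compact.

To construct a barrier function, iterate
$$H_{i+1}(z)=\min\Big\{H_0(z),\ \min_{y\in\hat{\mathcal Y}}\max_{u\in\hat{\mathcal U}}H_i(\Phi(z,y,u))\Big\}. \tag{9}$$
To compare it with arbitrary controllers, call a record of length $k$ *$\varepsilon$-viable* if some causal controller $\Pi$ has the following properties for every output $y$ extending the record:

- $\Pi(y)$ matches the record.
- Every $\varepsilon$-trajectory $(x,\Pi(y),y)$ on an interval $[0,T]$ with $T\ge t_k$ ends in $\mathcal S$.

The empty record is $\varepsilon$-viable exactly when an $\varepsilon$-safe controller exists.

**Theorem 2.** *Under Assumption 1, the following hold.*

1. *The iteration (9) converges uniformly to a function $H^*$ that is 1-Lipschitz in $V$ and is an observer barrier function of every level.*
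2. *If $\varepsilon\in[0,1]$ and an $\varepsilon$-viable record leads to $z_k$, then $H^*(z_k)\ge\varepsilon-8\tau$.*
3. *The initial value approximates the optimal margin:*
$$\varepsilon^*-8\tau\le H^*(z_0)\le\varepsilon^*+3\tau. \tag{10}$$

*Consequently, some causal controller is $\varepsilon$-safe for some $\varepsilon>0$ if and only if the hypotheses of Theorem 1 hold for some $r$, $H$ and $\theta$. In that case they hold for every $r>11/\varepsilon^*$, with $H=H^*$ and $\theta=H^*(z_0)$. The filter (8) is then $\varepsilon$-safe for all $0\le\varepsilon<\varepsilon^*-11\tau$.*

*Proof.* *We start with convergence.* We have $H_1\le H_0$, and the right side of (9) is monotone in $H_i$. So the sequence decreases, with values in $[0,1]$. Both $H_0$ and $\Phi$ are 1-Lipschitz in $V$, and minima and maxima preserve this property. Thus every $H_i$, and the pointwise limit $H^*$, is 1-Lipschitz in $V$. By Dini's theorem the convergence is uniform on $\mathcal Z$. Passing to the limit in (9) gives $H^*\le H_0$ and
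$$\max_{u\in\hat{\mathcal U}}H^*(\Phi(z,y,u))\ge H^*(z)\qquad\forall z\in\mathcal Z,\ \forall y\in\hat{\mathcal Y}.$$
This proves part 1.

*We now treat viable records.* Part 2 is trivial if $\varepsilon<8\tau$, so assume $\varepsilon\ge8\tau$. We show by induction on $i$ that
$$H_i(z_k)\ge\varepsilon-8\tau\quad\text{for every }\varepsilon\text{-viable record, of any length }k. \tag{11}$$

Take such a record, and let $\Pi$ be a controller witnessing its viability. Suppose (11) fails for $i=0$. Then $V_k(\xi)<\varepsilon-8\tau$ for some $\xi\in\mathcal N$. Choose $x^\dagger\in B(\xi,3\tau)\setminus\mathcal S$ and an output $y$ extending the record. Lemma 2, applied with $u=\Pi(y)$, gives an $\varepsilon$-trajectory ending at $x^\dagger$. This contradicts viability.

For the induction step, let $y_k\in\hat{\mathcal Y}$ be arbitrary. Consider the outputs that extend the record and equal $y_k$ on $[t_k,t_{k+1})$. By causality, the mean of $\Pi(y)$ on this interval is the same for all of them. It lies in $\mathcal U$ by convexity, so it is within $\tau$ of some $u_k\in\hat{\mathcal U}$. Appending $(y_k,u_k)$ gives a record that is $\varepsilon$-viable with the same $\Pi$. By the induction hypothesis,
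$$H_i(\Phi(z_k,y_k,u_k))\ge\varepsilon-8\tau.$$
Since $y_k$ was arbitrary, (9) gives (11) for $i+1$. Letting $i\to\infty$ proves part 2.

*Last, we deduce the bounds and the equivalence.* Part 2 for the empty record gives the lower bound in (10). The upper bound is trivial if $H^*(z_0)\le3\tau$. Otherwise it follows from Theorem 1 with $\theta=H^*(z_0)$.

If $\varepsilon^*>11\tau$, then (10) gives $H^*(z_0)-3\tau\ge\varepsilon^*-11\tau>0$, so Theorem 1 applies with the stated margin. Conversely, whenever Theorem 1 applies, it provides an $\varepsilon$-safe controller with $\varepsilon>0$. ∎

*Remark 3.* The filter is also nearly as permissive as the samples allow. Take $H=H^*$, $\alpha(s)=s$, $\hat{\mathcal U}=\mathcal U$ and $\theta\le1-8\tau$. If (8) changes a desired input $u_k^{des}\in\mathcal U$, then $H^*(\Phi(z_k,y_k,u_k^{des}))<\theta$. By part 2, the record ending with this input is not $(\theta+8\tau)$-viable. Given that record, no causal controller could guarantee safety with margin $\theta+8\tau$.

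Once the level is fixed, the observer needs only one bit per cell.

**Corollary 1.** *Under Assumption 1, let $0<\delta\le\varepsilon^*$ and $r=\lceil12/\delta\rceil$. There is an $(\varepsilon^*-\delta)$-safe controller that uses at most*
$$(2nr)^n+(m+n_y)\,r\log_2(5r)$$
*bits. For fixed dimensions with $n\ge2$, this is $O(\delta^{-n})$.*

*Proof.* Take maximal $\tau$-separated sets for $\hat{\mathcal U}$ and $\hat{\mathcal Y}$. A volume comparison gives $|\hat{\mathcal U}||\hat{\mathcal Y}|\le(5r)^{m+n_y}$. Let $H=H^*$, $\theta=H^*(z_0)$ and $\alpha(s)=s$. Always select the first element of (6) in a fixed ordering of $\hat{\mathcal U}$. Since $11\tau<\delta$, Theorem 2 shows that this controller is $(\varepsilon^*-\delta)$-safe.

Let $A_k=\{\xi:V_k(\xi)<\theta\}$. By (4) and (5), the set $A_{k+1}$ is determined by $A_k$, $y_k$, $u_k$ and the clock. Moreover, $H_0(z_k)\ge\theta$ exactly when $A_k\cap\mathcal N=\emptyset$. By induction in (9), whether $H_i(z)\ge\theta$ depends only on the set $\{V<\theta\}$ and the clock. The same is then true of $H^*$.

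The controller therefore needs only $A_k$ and the current sample. At integer times, $A_k$ consists of the grid points in a union of cells. Storing that union and at most $r$ subsequent pairs $(y_j,u_j)$ gives the bound. ∎

*Remark 4.* When $\hat{\mathcal U}$ and $\hat{\mathcal Y}$ are finite, (4) and (5) only select among finitely many numbers. Finitely many states are then reachable from $z_0$, and (9) terminates on them. The synthesis is thus a finite procedure, although the number of states can be exponential in $r^n$.

### C. Lower Bounds on Memory

A point estimate with an error bound needs far less memory than Corollary 1 provides. The next result shows that no such economy is possible in general.

**Theorem 3.** *For every $n\ge2$ there are $c_n,\delta_n>0$ with the following property. For each $\delta\in(0,\delta_n]$, there is a problem satisfying Assumption 1, with $m=1$, $n_y=3$ and $\varepsilon^*\ge\delta$, for which:*

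1. *Every 0-safe causal controller needs at least $c_n\delta^{-n}$ bits.*
2. *Every Lipschitz observer-controller (3) whose closed-loop solutions from $\mathcal X_0$ exist for all time and remain in $\mathcal S$, for all admissible disturbances, has order $N\ge c_n\delta^{-n}$.*

The plant is a vehicle on a long track. It passes a sign that reveals the polarity of its brake, but noise can imitate the sign elsewhere. Only near the end of the track does the controller learn which reading was genuine. This adapts the standard automata example of recalling the $M$-th symbol from the end of a word.

Part 2 uses the Borsuk–Ulam theorem, in the manner of continuous width bounds [14]. We need the following form: if $N<M$, every continuous map from $\partial[-1,1]^M$ to $\mathbb R^N$ takes the same value at some pair $w,-w$.

*Proof.* We work in $[-R,R]^n$, with $R$ large, and rescale at the end.

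*Step 1: the track.* Take a path visiting each vertex of the grid $(10\mathbb Z)^n\cap[1-R,R-1]^n$ once, sweeping back and forth. Round every corner, within distance 3 of its vertex, by a copy of one fixed smooth convex arc of curvature at most 1. This gives a smooth unit-speed curve $\gamma$, with length at least a constant times $R^n$, such that
$$\|\gamma''\|\le1,\qquad\|\gamma(s)-\gamma(s')\|\ge\min\{|s-s'|/2,\,1\}. \tag{12}$$

Let $\rho=1/16$. Consider the tube of points $x=\gamma(s)+\nu$ with $\nu\perp\gamma'(s)$ and $\|\nu\|\le\rho$. Suppose two such points satisfy $\|x-x'\|\le\rho$. Then (12) gives $|s-s'|\le6\rho$. Between $s$ and $s'$, the function $a\mapsto\langle x-\gamma(a),\gamma'(a)\rangle$ has derivative at most $-1+7\rho<-1/2$. It vanishes at $s$ and has modulus at most $\|x-x'\|$ at $s'$. Hence
$$|s-s'|\le2\|x-x'\|. \tag{13}$$
So $s$ and $\nu$ are well-defined functions on the tube. In its interior, the implicit function theorem gives $\nabla s=\gamma'(s)/(1-\langle\nu,\gamma''(s)\rangle)$.

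Choose two sections of the tube, each of length $2M+6$, separated by arclength at least 1. The integer $M$ can be taken at least a constant times $R^n$. Label these *lanes* by $\beta=\pm1$. On each lane, shift arclength so that $s\in[-M-2,M+4]$.

*Step 2: the plant.* Define three continuous functions, linear on the intervals not listed:

- $\mu(s)=1$ for $s\le M$, and $\mu(s)=0$ for $s\ge M+\frac14$.
- $\omega(s)=1$ for $|s|\le\frac14$, and $\omega(s)=0$ for $|s|\ge\frac12$.
- $\chi(s)=0$ for $s\le M+1$, and $\chi(s)=1$ for $s\ge M+2$.

On lane $\beta$, with $|u|\le1$ and $|v|\le\frac12$, let
$$\dot x=(1-2\beta\chi(s)u)\,\gamma'(s)-\nu,\qquad y=\big(\mu(s)\cos2\pi s,\ \mu(s)\sin2\pi s,\ \beta\omega(s)+v\big). \tag{14}$$
These data are bounded and Lipschitz, uniformly in $R$. For points within $\rho$ of each other this follows from (13), and for other pairs it follows from boundedness. Extend them componentwise to bounded Lipschitz maps on $\mathbb R^n$. All bounds and Lipschitz constants appearing in Assumption 1 are then at most some $\Lambda\ge1$ that depends only on $n$.

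Let $\mathcal X_0$ consist of the points of both lanes with $\nu=0$ and $s\in\{-1,\dots,-M\}$. Let $\mathcal S$ consist of the points of both lanes with $\|\nu\|\le\rho/2$ and $-M-1\le s\le M+3$.

*Step 3: an $\varepsilon_0$-safe controller exists, for $\varepsilon_0=1/100$.* Along an $\varepsilon_0$-trajectory we have $\|\nu(0)\|\le\varepsilon_0$, and $|s(0)+j|\le4\varepsilon_0$ for some $j\in\{1,\dots,M\}$. While the state is in its lane,
$$\tfrac12\tfrac{d}{dt}\|\nu\|^2\le-\|\nu\|^2+\varepsilon_0\|\nu\|,\qquad \dot s=\frac{1-2\beta\chi(s)u+e}{1-\langle\nu,\gamma''(s)\rangle},\qquad |e|\le\varepsilon_0.$$
Thus $\|\nu\|\le\varepsilon_0$, and $\dot s\in[\frac12,2]$ whenever $\chi(s)u=0$.

The controller applies $u=0$ and stores the output every $1/20$ time units, so $s$ advances by at most $1/10$ between samples. It does so until the first sample time $t^*$ at which the first two output components have norm at most $1/2$.

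At each earlier sample, the angle of these components gives $s$ modulo 1, with error at most $\varepsilon_0$. Unwrapping the angles gives all earlier sampled positions to this accuracy, up to one common integer shift. By the definition of $\mu$, we have $s(t^*)>M$, while the preceding sample has $s<M+\frac14$. That sample therefore has $s\in(M-\frac1{10},M+\frac14)$, which determines the shift.

The controller can now pick a stored sample whose estimated position has modulus at most $\frac1{10}+\varepsilon_0$. One exists because $s$ has crossed zero. At this sample $|s|\le\frac14$, so the third output component has sign $\beta$.

From $t^*$ on, the controller applies $u=\beta$. Then $\dot s>0$ for $s\le M+1$ and $\dot s<0$ for $s\ge M+2$. Since $s(t^*)<M+1$, the state remains in $\mathcal S$. On outputs for which this procedure is undefined, the controller keeps $u=0$.

*Step 4: histories that must be distinguished.* Put $T=M+\frac12$. For $w\in\partial[-1,1]^M$, let $\psi^w(t)=w_i/2$ on $[i-\frac12,i+\frac12)$ for $i=1,\dots,M$, and let $\psi^w=0$ elsewhere. For an index $j$ with $|w_j|=1$, define
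$$y^{w,j}(t)=\big(\mu(t-j)\cos2\pi t,\ \mu(t-j)\sin2\pi t,\ \psi^w(t)\big).$$
On $[0,T)$ this signal depends only on $w$. On $[T,\infty)$ it depends only on $j$.

Start the unperturbed plant in lane $\beta=w_j$, at $s=-j$ and $\nu=0$. For any input, $\nu$ stays zero and $s=t-j$ until time $j+M+1$. Afterwards $s>M+1$, where $\mu=\omega=0$. The noise $v(t)=\psi^w(t)-w_j\omega(t-j)$ is piecewise continuous and satisfies $|v|\le\frac12$. With this noise, the output is $y^{w,j}$ for as long as the state is in its lane.

We claim that a safe controller cannot be in the same state at time $T$ after two words $w,w'$ with $w_j=1$ and $w'_j=-1$. If it were, it would respond to $y^{w,j}$ and $y^{w',j}$ with the same input after $T$. The two plant positions would then obey
$$\dot s_\pm=1\mp2\chi(s_\pm)u,\qquad s_\pm>M+1,\qquad\text{for }t>j+M+1.$$
Let $\Psi$ be a primitive of $1/\chi$ on $(M+1,\infty)$. The input cancels in
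$$\frac d{dt}\big[\Psi(s_+)+\Psi(s_-)\big]=\frac1{\chi(s_+)}+\frac1{\chi(s_-)}\ge2.$$
Safety would bound the bracket above by $2\Psi(M+3)$ for all time. This contradiction proves the claim.

*Step 5: counting and rescaling.* By the claim, the $2^M$ words in $\{\pm1\}^M$ give histories in different classes. So at least $M$ bits are needed.

For an observer-controller as in part 2, the state $\hat x(T)$ is defined for every $w\in\partial[-1,1]^M$. It is continuous in $w$, by continuous dependence of solutions of (3) on parameters. If $N<M$, the Borsuk–Ulam theorem gives words $w$ and $-w$ with the same state. Some coordinate has $|w_j|=1$, contradicting the claim. Hence $N\ge M$.

Finally, take $R=\varepsilon_0/(\Lambda\delta)$, and use the new state $x/R$, time $\Lambda t$ and output $y/(\Lambda R)$. The rescaled problem satisfies Assumption 1. Its $\delta$-trajectories correspond to $\varepsilon_0$-trajectories of (14), so $\varepsilon^*\ge\delta$. Since $M$ is at least a constant times $R^n$, we have $M\ge c_n\delta^{-n}$. ∎

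*Remark 5.* An $(\varepsilon^*-\delta)$-safe controller is 0-safe. So for $n\ge2$, the worst-case bound of Corollary 1 is optimal up to a factor depending only on the dimensions. Part 2 has the same growth rate as the observer order in Remark 1. For small $\delta$, it rules out every Lipschitz observer-controller of order $n$ on these plants, whatever its gains or barrier function.

## IV. Example: Discontinuous Feedback Is Unavoidable

The filter (8) need not be continuous, because (6) need not be convex. The following example shows that raising the order of (3) cannot avoid this. It is an instance of a known topological obstruction [15], [16].

Consider $\dot x_1=-x_1$, $\dot x_2=u$ and $y=x$, with $|u|\le1$ and
$$\mathcal X_0=\{1\}\times[-4,4],\qquad\mathcal S=[-7,7]^2\setminus\{x:x_1<e^{-2},\ |x_2|<1\}.$$

### 1) A safe controller with positive margin exists

Let $\beta=1$ if $y_2(0)\ge0$, and $\beta=-1$ otherwise. Apply $5\beta-y_2(t)$, saturated to $[-1,1]$. Along any $0.01$-trajectory, $\beta x_2$ starts in $[-0.01,4.01]$. It grows at rate at least $0.99$ while it is at most 3, and it decreases when it is at least 6. Hence $|x_2|\le6$ at all times, and $|x_2|\ge1$ for $t\ge3/2$.

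Also $|x_1-e^{-t}|\le0.01$, so $x_1>e^{-2}$ for $t\le3/2$. The state therefore stays in $\mathcal S$. After normalization, Theorem 2 provides a barrier function and an always feasible filter for this problem.

### 2) No Lipschitz observer-controller is safe

Take (3) of any order, with closed-loop solutions defined for all time. Then $x_2(3)$ depends continuously on $x_2(0)$. It is at least 1 when $x_2(0)=4$, and at most $-1$ when $x_2(0)=-4$. Some initial state therefore gives $x(3)=(e^{-3},0)\notin\mathcal S$.

## V. Conclusion

For compact safe sets and compact convex input sets, output-feedback safety with a positive margin is equivalent to a barrier condition on one explicit sampled-data observer. The resulting filter is always feasible, and it achieves every margin below $\varepsilon^*-11\tau$ in normalized units. For $n\ge2$, coming within $\delta$ of the optimal margin costs $\Theta(\delta^{-n})$ bits in the worst case. Problems with zero margin are not covered. The plants in Theorem 3 have uniformly bounded Lipschitz constants but no uniform bound on higher derivatives, and the optimal memory under such bounds remains open.
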